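# The Exponent in Kashin's Theorem for Infinite-Variance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the kernel of a matrix $\boldsymbol A\in\mathbb R^{m\times n}$ with independent and identically distributed entries, as $n\to\infty$ and $m/n\to\delta\in(0,1)$. Under moment conditions, Kashin's theorem says that its distortion

$$\Delta_2(\boldsymbol A)=\sup_{\boldsymbol x\in\ker(\boldsymbol A)\setminus\{\boldsymbol 0\}}\frac{\sqrt n\,\|\boldsymbol x\|_2}{\|\boldsymbol x\|_1}$$

stays bounded. We find its growth exponent when the entries have a regularly varying tail of index $\alpha\in(0,2)$. In probability, $\Delta_2(\boldsymbol A)=n^{1/p_*-1/2+o(1)}$, where $p_*$ is the root in $(\max\{1,\alpha\},2)$ of

$$(p-1)\sin\frac{\pi\alpha}{p}=\delta\,\sin\frac{\pi\alpha(p-1)}{p},$$

and $p_*=1$ if there is no such root. For Cauchy entries, $p_*=1+\delta$. No symmetry or centering of the entries is assumed. The proof shows that $p_*$ is the threshold below which the normalized $\ell_p$ and $\ell_1$ norms are equivalent on the kernel, up to a factor $n^{o(1)}$.

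## 1 Statement of the Result

Consider a matrix $\boldsymbol A\in\mathbb R^{m\times n}$ with $m<n$. For $r\in[1,\infty]$, the $\ell_r$ distortion of its kernel is

$$\Delta_r(\boldsymbol A)=\sup_{\boldsymbol x\in\ker(\boldsymbol A)\setminus\{\boldsymbol 0\}}\frac{n^{1-1/r}\|\boldsymbol x\|_r}{\|\boldsymbol x\|_1}.\tag{1}$$

It is non-decreasing in $r$ and lies between $1$ and $n^{1-1/r}$.

To prove universality of the LASSO cost, Nguyen [Ngu17, Proposition 3] showed that $\Delta_2(\boldsymbol A)$ stays bounded when $m/n\to\delta\in(0,1)$ and the entries are independent and identically distributed (i.i.d.), centered, and have more than four moments. The main input of that proof, a singular value bound from [Tik16], needs no moments at all. One may therefore ask how Euclidean the kernel is when even the variance is infinite. For regularly varying tails, the answer is that the distortion grows like a universal power of $n$.

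**Theorem 1.** *Suppose that:*

- *$\xi$ is a real random variable whose tail is regularly varying with index $\alpha\in(0,2)$, that is, $\mathbb P(|\xi|>st)/\mathbb P(|\xi|>t)\to s^{-\alpha}$ as $t\to\infty$, for every $s>0$;*
- *$\boldsymbol A\in\mathbb R^{m\times n}$ has i.i.d. entries distributed as $\xi/a_n$, where $a_n=\inf\{t:\mathbb P(|\xi|>t)\le1/n\}$, and $m/n\to\delta\in(0,1)$.*

*Let $p_*=p_*(\alpha,\delta)\in[1,2)$ be the constant given in Section 1.2. Then for every $r\in[1,\infty]$,*

$$\frac{\log\Delta_r(\boldsymbol A)}{\log n}\to\max\left\{0,\ \frac1{p_*}-\frac1r\right\}\quad\text{in probability}.\tag{2}$$

*If $r<p_*$, then $\Delta_r(\boldsymbol A)\le\exp(C(\log\log n)^2)$ for some constant $C$, with probability tending to 1.*

Thus Kashin's theorem fails for every such law and every $\delta<1$, while its $\ell_r$ version survives up to a subpolynomial factor exactly when $r\le p_*$.

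The scaling by $a_n$ does not affect the kernel. It gives a typical column a Euclidean norm of order one, which is the natural scaling for the LASSO:

$$\mathcal C(\boldsymbol x,\boldsymbol A)=\frac12\|\boldsymbol A(\boldsymbol x-\boldsymbol x_0)-\boldsymbol w\|_2^2+\lambda\|\boldsymbol x\|_1,\qquad \mathrm{OPT}(\boldsymbol A)=\min_{\boldsymbol x}\frac1n\,\mathcal C(\boldsymbol x,\boldsymbol A).\tag{3}$$

In the proof of [Ngu17, Lemma 6], Kashin's theorem confines all points of cost $O(n)$ to a Euclidean ball of radius $O(\sqrt n)$. Here is the sharp replacement.

**Corollary 2.** *In the setting of Theorem 1, fix $\lambda,\epsilon>0$, and let $\|\boldsymbol x_0\|_1=O(n)$ and $\|\boldsymbol w\|_2^2=O(n)$. Then the Euclidean diameter $d_n$ of the set $\{\boldsymbol x:\mathcal C(\boldsymbol x,\boldsymbol A)/n\le\mathrm{OPT}(\boldsymbol A)+\epsilon\}$ satisfies $\log d_n/\log n\to1/p_*$ in probability.*

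The closest earlier work is by Guruswami, Manohar and Mosheiff [GMM22], on random biregular sign matrices. For bounded degrees they prove a polynomial lower bound on $\Delta_2$, without identifying the exponent. They also show that $\Delta_p$ is bounded for $p<2$ when the degrees are large enough. We take from them the idea of following $\ell_p$ mass along a tree. Extensions of Kashin's theorem [Kas77] to other ensembles, such as [LPR+05, Men13], concern finite variance. For symmetric entries of tail index $\alpha<2$, Han [Han24] determined the smallest singular value up to slowly varying factors. To our knowledge, the exponent in (2) has not appeared in the literature.

We next fix notation and give the formula for $p_*$. Section 2 proves an $\ell_p$ form of Kashin's theorem. Section 3 applies it to $\boldsymbol A$ for the upper bound in (2), and to the transpose for the lower bound.

### 1.1 Notations

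Vectors and matrices are in boldface, and $\boldsymbol 1$ is the all-ones vector. The vector $\boldsymbol x_S$ agrees with $\boldsymbol x$ on $S$ and vanishes on the complement $\bar S$. The operator norm on $\ell_p$ is $\|\cdot\|_{p\to p}$. The letter $q$ always denotes $p/(p-1)$.

We write w.h.p. for "with probability tending to 1", $\Rightarrow$ for convergence in law, and $X\succeq Y$ when $X$ stochastically dominates $Y$. Positive constants $c,C$ do not depend on the dimension and may change from line to line. We put

$$\operatorname{sinc}(t)=\frac{\sin\pi t}{\pi t}=\frac1{\Gamma(1+t)\Gamma(1-t)}.$$

### 1.2 Formula for $p_*$ and the Cauchy Case

For $p\in(1,\infty)$ with $\min\{p,q\}>\alpha$, let

$$f(p)=\frac{\operatorname{sinc}(\alpha/p)}{\operatorname{sinc}(\alpha/q)}=(p-1)\frac{\sin(\pi\alpha/p)}{\sin(\pi\alpha/q)}.\tag{4}$$

Note that $f(q)=1/f(p)$. Since $\operatorname{sinc}$ decreases on $[0,1]$, the function $f$ is strictly increasing on $(\max\{1,\alpha\},2]$, and $f(2)=1$. Its limit at the left endpoint is $\operatorname{sinc}(\alpha)$ if $\alpha<1$, and $0$ if $\alpha\ge1$.

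We set $p_*=1$ if $\alpha<1$ and $\delta\le\operatorname{sinc}(\alpha)$. Otherwise $p_*$ is the unique solution in $(\max\{1,\alpha\},2)$ of

$$f(p_*)=\delta.\tag{5}$$

For $\alpha=1$ the two sines in (4) are equal, so $p_*=1+\delta$. In particular, a Cauchy matrix has

$$\Delta_2(\boldsymbol A)=n^{\frac{1-\delta}{2(1+\delta)}+o(1)}.\tag{6}$$

## 2 Kashin's theorem in $\ell_p$

The main estimate holds for both wide and tall matrices.

**Proposition 3.** *Let $\xi$ be as in Theorem 1. Let $\boldsymbol B\in\mathbb R^{M\times N}$ have i.i.d. entries distributed as $\xi/a_N$, with $M/N\to\gamma\in(0,\infty)$. Suppose that $p\in(1,\infty)$ satisfies $\min\{p,q\}>\alpha$ and $f(p)<\gamma$.*

*(a) There is a constant $C$ such that w.h.p., for all $\boldsymbol x\in\mathbb R^N$,*

$$\|\boldsymbol x\|_p\le e^{C(\log\log N)^2}\left(\|\boldsymbol B\boldsymbol x\|_p+N^{1/p-1}\|\boldsymbol x\|_1\right).\tag{7}$$

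*(b) If $p\ge2$, then for every $\varepsilon>0$, w.h.p. $\|\boldsymbol x\|_p\le N^\varepsilon\|\boldsymbol B\boldsymbol x\|_p$ for all $\boldsymbol x\in\mathbb R^N$.*

We first reduce $\boldsymbol B$ to a sparse matrix. We then show that suitable weights on its nonzero entries certify a lower bound on all sparse vectors at once. Finally, we construct these weights by a recursion that grows when $f(p)<\gamma$.

### 2.1 Truncation

A given row has an entry exceeding $\log N$ in absolute value with probability $o(1)$. Deleting rows can only decrease $\|\boldsymbol B\boldsymbol x\|_p$. So we delete these rows and keep the first $\lfloor\gamma'N\rfloor$ of the others, for a fixed $\gamma'\in(f(p),\gamma)$; w.h.p. there are enough of them. After conditioning on the retained set and renaming, we may assume throughout Section 2 that the entries of $\boldsymbol B$ are i.i.d. copies of $\zeta$, where $\zeta$ has the law of $\xi/a_N$ given $|\xi|\le a_N\log N$.

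Fix $\beta\in(\alpha,\min\{p,q\})$, so that $\beta<2$. We have, the last two estimates for large $N$,

$$N\,\mathbb P(|\zeta|>t)\to t^{-\alpha}\qquad(t>0),\tag{9}$$

$$N\,\mathbb P(|\zeta|>t)\le Ct^{-\beta}\qquad(0<t\le1),\tag{10}$$

$$N\,\mathbb P(t<|\zeta|\le2t)\ge c\,t^{-\alpha/2}\qquad(N^{-1/2}\le t\le1).\tag{11}$$

Indeed, regular variation gives (9) and $a_N=N^{1/\alpha+o(1)}$. Potter's bounds [BGT87, Theorem 1.5.6] give

$$\tfrac12t^{-\alpha/2}\le\frac{\mathbb P(|\xi|>a_Nt)}{\mathbb P(|\xi|>a_N)}\le2t^{-\beta}$$

whenever $t\le1$ and $a_Nt$ exceeds a constant. For smaller $t$, (10) holds because $t^{-\beta}\ge N$. In the range of (11), $a_Nt\to\infty$ uniformly, so the ratio of the tails at $2a_Nt$ and $a_Nt$ tends to $2^{-\alpha}$.

Put $\nu=1-\beta/\min\{p,q\}>0$ and

$$\tau_0=(\log N)^{-4/\alpha},\quad\eta=\frac{\tau_0^p}{\log N},\quad\tau=(\log N)^{-K},\quad D=\tau^{-2},\quad\Lambda=D\log N.$$

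Here $K>4/\alpha$ is a constant so large that

$$\tau^\nu\log N=o(\eta^{2/p}).\tag{12}$$

Decompose

$$\boldsymbol B=\boldsymbol W+\boldsymbol E+\mu\boldsymbol 1\boldsymbol 1^T,\qquad W_{ij}=B_{ij}\mathbb I(|B_{ij}|>\tau),\qquad\mu=\mathbb E[\zeta\,\mathbb I(|\zeta|\le\tau)].\tag{13}$$

Let $G$ be the bipartite graph joining row $i$ to column $j$ when $W_{ij}\ne0$. We write $\partial i$ and $\partial j$ for neighborhoods in $G$. The edges are independent, and by (10) each is present with probability $o(D/N)$.

**Lemma 4.** *Let $L\ge1$ be an integer with $L=O(\log\log N)$. For a constant $C_0$, the following hold w.h.p.*

*(a) All degrees in $G$ are at most $D$. Hence $\|\boldsymbol W\|_{r\to r}\le\Lambda$ for all $r\in[1,\infty]$.*

*(b) $\|\boldsymbol E\|_{p\to p}\le\tau^\nu\log N$.*

*(c) With $v_0=N(C_0D)^{-L-1}$, every set of $v\le v_0$ vertices spans at most $(1+1/L)v$ edges.*

*Proof.* (a) Each degree is binomial with mean $o(D)$, so it exceeds $D$ with probability at most $e^{-D}=o(1/N)$. The norm bound is then clear for $r=1,\infty$, and follows for other $r$ by interpolation.

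(b) Let $\sigma_{ij}$ be independent random signs. For $t=\tau,\tau/2,\tau/4,\dots$, let $\boldsymbol X_t$ have entries $\sigma_{ij}B_{ij}\mathbb I(t/2<|B_{ij}|\le t)$. By symmetrization, $\mathbb E\|\boldsymbol E\|_{p\to p}\le2\sum_t\mathbb E\|\boldsymbol X_t\|_{p\to p}$.

Let $D_t$ be the largest number of nonzero entries in a row or column of $\boldsymbol X_t$. It is a maximum of $M+N$ binomial variables, so (10) gives $\mathbb ED_t\le C(t^{-\beta}+\log N)\le Ct^{-\beta}$. The norms of $\boldsymbol X_t$ on $\ell_1$ and $\ell_\infty$ are at most $tD_t$.

A fixed $M\times N$ matrix with independently randomized signs has expected spectral norm at most $\sqrt{2\log(M+N)}$ times the largest Euclidean norm of a row or column [Tro15, Theorem 4.1.1]. Hence $\mathbb E_\sigma\|\boldsymbol X_t\|_{2\to2}\le Ct\sqrt{D_t\log N}$. With $s=\min\{p,q\}$, the Riesz–Thorin theorem and Jensen's inequality yield

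$$\mathbb E\|\boldsymbol X_t\|_{p\to p}\le\mathbb E\left[(tD_t)^{2/s-1}\|\boldsymbol X_t\|_{2\to2}^{2-2/s}\right]\le Ct\,\mathbb E[D_t^{1/s}]\sqrt{\log N}\le Ct^\nu\sqrt{\log N}.$$

Sum over $t$ and apply Markov's inequality.

(c) Let $k=\lfloor v/L\rfloor+1\ge\max\{1,v/L\}$. The probability that some $v$ vertices span at least $v+k$ edges is at most

$$\binom{M+N}{v}\binom{v^2}{v+k}\left(\frac DN\right)^{v+k}\le(CD)^v\left(\frac{evD}N\right)^k\le2^{-v}\frac v{v_0}.$$

The last step holds for large $C_0$, since $evD/N\le(v/v_0)(C_0D)^{-L}$. The sum over $v\le v_0$ is at most $2/v_0\to0$. □

### 2.2 A deterministic criterion

Given weights $\boldsymbol u=(u_{ij})$ in $[0,1]$ on the edges of $G$, define

$$R_{ij}(\boldsymbol u)=\Big(1+\sum_{k\in\partial i\setminus\{j\}}|W_{ik}|^q\,u_{ik}^{-q/p}\Big)^{-p/q},\qquad g_{ij}(\boldsymbol u)=|W_{ij}|^pR_{ij}(\boldsymbol u).\tag{14}$$

We set $R_{ij}=0$ if a weight in the sum vanishes. Both quantities are non-decreasing in $\boldsymbol u$.

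**Lemma 5.** *Let $\rho>1$, and let $\ell\ge3$ and $k_0\ge 1$ be integers with $\rho^{1-\ell}\le\eta/2$. Suppose that $G$ has degrees at most $D$, and that every set of $v\le(D+1)k_0$ vertices spans at most $(1+\frac1{15\ell})v$ edges. Suppose also that there are weights $u_{ij}\in[\eta,1]$ such that*

*(i) $\sum_{i'\in\partial j\setminus\{i\}}g_{i'j}(\boldsymbol u)\ge\rho^2u_{ij}$ for every edge $ij$;*

*(ii) every column $j$ has at least three neighbors $i$ with $g_{ij}(\boldsymbol u)\ge\eta$.*

*Then every $\boldsymbol x$ with at most $k_0$ nonzero entries satisfies*

$$\|\boldsymbol W\boldsymbol x\|_p^p\ge\eta\,\min\{1/2,\ (\rho-1)\rho^{-\ell}\}\,\|\boldsymbol x\|_p^p.$$

*Proof.* For an edge $ij$ we have $|W_{ij}x_j|\le|(\boldsymbol W\boldsymbol x)_i|+\sum_{k\in\partial i\setminus\{j\}}|W_{ik}x_k|$. Hölder's inequality gives

$$g_{ij}|x_j|^p\le|(\boldsymbol W\boldsymbol x)_i|^p+\sum_{k\in\partial i\setminus\{j\}}u_{ik}|x_k|^p.\tag{15}$$

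Let $S$ be the support of $\boldsymbol x$, and let $H$ be the subgraph induced by $S$ and its neighbors. It has at most $(D+1)k_0$ vertices. We will give each row $i$ of $H$ a multiplier $\theta_i\in[0,1]$ and, if $\theta_i>0$, a *pivot* $\pi(i)\in\partial i\cap S$. Multiplying (15) for $j=\pi(i)$ by $\theta_i$ and summing gives

$$\|\boldsymbol W\boldsymbol x\|_p^p\ge\sum_{j\in S}b_j|x_j|^p,\qquad b_j=\sum_{i\in\partial j:\ \pi(i)=j}\theta_ig_{ij}-\sum_{i\in\partial j:\ \pi(i)\ne j}\theta_iu_{ij},\tag{16}$$

where rows with $\theta_i=0$ are omitted.

To choose the multipliers and pivots, we dismantle $H$. At each step we use the first applicable rule below, with degrees taken in the remaining graph.

1. Remove a vertex of degree at most one. If it is a row of degree one, set $\theta_i=1$ and take its remaining neighbor as pivot. If it is an isolated row, set $\theta_i=0$.

2. Remove a component that is a cycle. Orient the cycle, and give each of its rows $\theta_i=1$ and the next column as pivot.

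3. Remove a path
$$i_{-\ell},\,j_{-\ell},\dots,i_{-1},\,j_{-1},\,i_0,\,j_1,\,i_1,\dots,j_\ell,\,i_\ell$$
of vertices of degree two, where the $i_t$ are rows. Set $\theta_{i_0}=0$. For $t\ne0$, set $\theta_{i_t}=\rho^{|t|-\ell}$ and take as pivot the neighbor in the direction away from $i_0$. The pivots of $i_{\pm\ell}$ lie outside the removed path.

Some rule always applies. Suppose that rules 1 and 2 do not, and take a component with $v$ vertices and $v+k$ edges. Suppressing its vertices of degree two leaves a multigraph of minimum degree at least three, still with $k$ more edges than vertices. It therefore has at most $3k\le v/(5\ell)$ edges. One of these comes from a path, possibly closed, with at least $5\ell$ edges. That path has at least $4\ell+2$ interior vertices, all of degree two, so rule 3 applies.

The rules have the following property: if a neighbor $i$ of a column $j\in S$ is removed at an earlier step than $j$, then $\pi(i)=j$ and $\theta_i=1$. We now bound $b_j$.

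- Suppose $j$ is removed by rule 1 or 2. All its neighbors except at most one have pivot $j$ and multiplier 1. By (i), $b_j\ge(\rho^2-1)\eta$.

- Suppose $j=j_t$ in rule 3, with $|t|\ge2$. All neighbors except $i_t$ have pivot $j$ and multiplier at least $\theta_{i_t}/\rho$. By (i), $b_j\ge\theta_{i_t}(\rho-1)u_{i_tj}\ge(\rho-1)\rho^{-\ell}\eta$.

- Suppose $j=j_t$ with $|t|=1$. By (ii), some neighbor $i\notin\{i_0,i_t\}$ has $g_{ij}\ge\eta$, and this neighbor was removed earlier. Hence $b_j\ge\eta-\rho^{1-\ell}\ge\eta/2$.

Inserting these bounds in (16) proves the lemma. □

### 2.3 Construction of the weights

We obtain the weights by iterating the monotone map

$$\Phi(\boldsymbol u)_{ij}=\min\Big\{1,\ \rho^{-2}\sum_{i'\in\partial j\setminus\{i\}}g_{i'j}(\boldsymbol u)\Big\}.\tag{17}$$

We first study this iteration on a tree. Let $\omega=|\zeta|\,\mathbb I(|\zeta|>\tau)$. Starting from $U_0=\eta$, define laws by

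$$R_t\overset d=\Big(1+\sum_{k=1}^N\omega_k^q\,U_{t,k}^{-q/p}\Big)^{-p/q},\qquad U_{t+1}\overset d=\min\Big\{1,\ \rho^{-2}\sum_{i=1}^M\omega_i^pR_{t,i}\Big\}.\tag{18}$$

The summation indices label independent copies, and terms with $\omega_k=0$ are omitted.

**Lemma 6.** *There are constants $\rho>1$ and $c_0>0$, and an integer $h=O(\log\log N)$, such that $\mathbb P(R_h\ge c_0)\ge c_0$ for all large $N$.*

*Proof.* *Step 1: stable limits.* For $b\in(0,1)$ and $\kappa>0$, let $\mathrm{St}(b,\kappa)$ be the positive stable law with Laplace transform $s\mapsto\exp(-\kappa\Gamma(1-b)s^b)$. It has a positive density on $(0,\infty)$. If $X$ has this law, then

$$\mathbb EX^{-b}=\frac1{\Gamma(b)}\int_0^\infty s^{b-1}e^{-\kappa\Gamma(1-b)s^b}\,ds=\frac{\operatorname{sinc}(b)}\kappa.\tag{19}$$

Let $r\in\{p,q\}$ and $N'/N\to\gamma'>0$. Suppose that $X_N\ge0$, $X_N\Rightarrow X\not\equiv0$ and $\sup_N\mathbb EX_N<\infty$. Then, for independent copies,

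$$\sum_{i=1}^{N'}\omega_i^rX_{N,i}\Rightarrow\mathrm{St}\big(\alpha/r,\ \gamma'\,\mathbb EX^{\alpha/r}\big).\tag{20}$$

To see this, write the Laplace transform at $s$ as $(1-\mathbb E\psi_N(\omega))^{N'}$, where $\psi_N(t)=\mathbb E[1-e^{-st^rX_N}]\le\min\{1,Ct^r\}$. The monotone functions $\psi_N$ converge locally uniformly to $\psi(t)=\mathbb E[1-e^{-st^rX}]$. By (10), the range $\omega\le t_0\le1$ contributes at most $Ct_0^{r-\beta}$ to $N\mathbb E\psi_N(\omega)$. So (9) gives

$$N\,\mathbb E\psi_N(\omega)\to\int_0^\infty\psi(t)\,\alpha t^{-\alpha-1}dt=\Gamma(1-\alpha/r)\,s^{\alpha/r}\,\mathbb EX^{\alpha/r},$$

which proves (20). In particular, $T_N=\sum_{k\le N}\omega_k^q$ is tight.

*Step 2: one round of the recursion near zero.* Put $a=\alpha/p$ and $b=\alpha/q$. Let $Z=V^{-p/q}$ with $V\sim\mathrm{St}(b,1)$. By (19), $\mathbb EZ^a=\operatorname{sinc}(b)$. The hypothesis $f(p)<\gamma$ therefore says that $\gamma\,\mathbb EZ^a>\operatorname{sinc}(a)$.

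By monotone convergence, we can choose $\rho>1$ and a finitely valued variable $\tilde Z$ with $0\le\tilde Z\le Z$ and $\mathbb P(\tilde Z=0)>0$, such that

$$\gamma\,\mathbb E\tilde Z^a\ge\rho^{4a}\operatorname{sinc}(a).$$

Let $z_0$ be the least positive value of $\tilde Z$. Define

$$Y_N=\sum_{i\le M}\omega_i^p\tilde Z_i,\qquad V_N=\sum_{k\le N}\omega_k^q\,Y_{N,k}^{-q/p}.$$

By (20) and (19), $Y_N\Rightarrow Y\sim\mathrm{St}(a,\gamma\mathbb E\tilde Z^a)$, and $\kappa:=\mathbb EY^{-a}\le\rho^{-4a}$.

By (11), $\mathbb P(Y_N\le z_0t^p)\le\exp(-ct^{-\alpha/2})$ for $t\in[\tau,1]$. Moreover, $Y_N$ either vanishes or exceeds $z_0\tau^p$. It follows that $N\mathbb P(Y_N=0)\to0$ and that $\mathbb E[Y_N^{-q/p};\,Y_N>0]$ is bounded. We may thus apply (20) again, and get $V_N\Rightarrow\mathrm{St}(b,\kappa)$. Equivalently,

$$V_N^{-p/q}\Rightarrow\kappa^{-1/a}Z,\qquad\text{where }\kappa^{-1/a}\ge\rho^4.\tag{21}$$

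*Step 3: iteration.* Let $Z_{N,\theta}=(\theta^{q/p}(1+T_N)+V_N)^{-p/q}$, with the same $\omega_k$ in $T_N$ and $V_N$. For each positive value $z$ of $\tilde Z$, (21) and the tightness of $T_N$ give

$$\lim_{\theta\downarrow0}\,\liminf_{N\to\infty}\mathbb P(Z_{N,\theta}\ge\rho^3z)\ge\mathbb P(Z>z/\rho)>\mathbb P(Z\ge z)\ge\mathbb P(\tilde Z\ge z).$$

There are finitely many such $z$. So there is $\theta_0>0$ such that $Z_{N,\theta_0}\succeq\rho^3\tilde Z$ for all large $N$.

Suppose now that $R_t\succeq\theta\tilde Z$ with $0<\theta\le\theta_0$. Then $U_{t+1}\succeq\min\{1,\theta\rho^{-2}Y_N\}$. Since $\min\{1,y\}^{-q/p}\le1+y^{-q/p}$,

$$R_{t+1}\succeq\big(1+T_N+(\rho^2/\theta)^{q/p}V_N\big)^{-p/q}\ge\theta\rho^{-2}Z_{N,\theta_0}\succeq\rho\theta\tilde Z.$$

At the start, $R_0\succeq\eta(1+T_N)^{-p/q}\succeq c_1\eta\tilde Z$ for a constant $c_1>0$, because $T_N$ is tight and $\tilde Z$ is bounded with an atom at zero. Let $h$ be the least integer with $\rho^hc_1\eta>\theta_0$. Then $h=O(\log\log N)$ and $R_h\succeq\theta_0\tilde Z$. Take $c_0=\min\{\theta_0z_0,\ \mathbb P(\tilde Z>0)\}$. □

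We now pass from the tree to all columns of $G$ simultaneously.

**Lemma 7.** *With $\rho$ as in Lemma 6, w.h.p. there are weights $u_{ij}\in[\eta,1]$ satisfying conditions (i) and (ii) of Lemma 5.*

*Proof.* Let $\boldsymbol u^0\equiv\eta$ and $\boldsymbol u^{t+1}=\Phi(\boldsymbol u^t)$. We claim that w.h.p. every column $j$ has three neighbors $i$ with

$$|W_{ij}|>\tau_0\quad\text{and}\quad R_{ij}(\boldsymbol u^h)\ge c_0.\tag{22}$$

Assume the claim. These neighbors have $g_{ij}(\boldsymbol u^h)\ge c_0\tau_0^p\ge\rho^2\eta$ for large $N$, so $\boldsymbol u^{h+1}\ge\boldsymbol u^0$. Let $\boldsymbol u=\max\{\boldsymbol u^0,\dots,\boldsymbol u^h\}$, entrywise. Its entries lie in $[\eta,1]$, and monotonicity gives

$$\Phi(\boldsymbol u)\ge\max\{\boldsymbol u^1,\dots,\boldsymbol u^{h+1}\}\ge\boldsymbol u.$$

This implies (i). Condition (ii) follows from $\boldsymbol u\ge\boldsymbol u^h$.

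To prove the claim, fix $j$ and explore $G$. Initially only $j$ is discovered. To *process* a vertex means to reveal the entries of $\boldsymbol W$ between it and all undiscovered vertices. The nonzero entries give its children, which become discovered. At every stage, the unrevealed entries are i.i.d. given the past. We abort if a vertex has more than $D$ children. By Lemma 4(a), w.h.p. this happens for no choice of $j$.

Process $j$ first. By (11) and Chernoff's bound, with probability $1-e^{-c\log^2N}$ it has at least $k=\lfloor c'\log^2N\rfloor$ children $i$ with $|W_{ij}|>\tau_0$, for a constant $c'>0$. Call the first $k$ of them $i_1,\dots,i_k$.

For $s=1,\dots,k$ in turn, grow a tree from $i_s$ by processing $i_s$ and its descendants down to depth $2h$. Let $\hat R_s$ be the value of $R_{i_sj}(\boldsymbol u^h)$ computed using only the edges of this tree. Before any abort, at most $Q=D^{2h+3}=N^{o(1)}$ vertices are discovered.

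Pad the entries revealed at each processed vertex with fresh independent copies, up to a total of $N$ for a row and $M$ for a column. Continue with fresh copies below any nonzero padding entry, and after an abort. Given the earlier trees, the value computed on the padded tree has exactly the law of $R_h$. The probability of meeting a nonzero padding entry before an abort is at most $Q^2D/N=o(1)$.

Call trial $s$ successful if $\hat R_s\ge c_0$ or if the exploration has aborted by the end of that trial. Each trial succeeds with conditional probability at least $c_0/2$. Hence there are at least five successes with probability $1-e^{-c\log^2N}$.

If there was no abort, reveal the remaining entries between discovered vertices. Two or more of them are nonzero with probability at most $(Q^2D/N)^2=N^{-2+o(1)}$. A single extra edge touches at most two of the trees. In an untouched tree, each processed vertex has no neighbors in $G$ besides its parent and children, so $\hat R_s=R_{i_sj}(\boldsymbol u^h)$. At least three neighbors then satisfy (22).

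Apart from aborts, the failure probability for a fixed $j$ is $o(1/N)$. A union bound proves the claim. □

### 2.4 Proof of Proposition 3

*Part (a).* Let $\ell\ge3$ be the least integer with $\rho^{1-\ell}\le\eta/2$. Then $\ell=O(\log\log N)$ and $\rho^{-\ell}\ge c\eta$. Apply Lemma 4 with $L=15\ell$, and put

$$k_0=\lfloor v_0/(D+1)\rfloor=Ne^{-O((\log\log N)^2)}.$$

We work on the events of Lemmas 4 and 7. Given $\boldsymbol x$, let $S$ index its $k_0$ largest entries in absolute value, so that $\|\boldsymbol x_{\bar S}\|_p\le k_0^{1/p-1}\|\boldsymbol x\|_1$. Lemma 5 gives

$$c\eta^{2/p}\|\boldsymbol x_S\|_p\le\|\boldsymbol W\boldsymbol x_S\|_p\le\|\boldsymbol W\boldsymbol x\|_p+\Lambda k_0^{1/p-1}\|\boldsymbol x\|_1.\tag{23}$$

To handle the mean in (13), write $\boldsymbol y=(\boldsymbol B-\boldsymbol E)\boldsymbol x=\boldsymbol W\boldsymbol x+s\boldsymbol 1$, where $s=\mu\sum_jx_j$. Then

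$$\|s\boldsymbol 1\|_p=M^{1/p-1}\|s\boldsymbol 1\|_1\le M^{1/p-1}\big(\|\boldsymbol y\|_1+\Lambda\|\boldsymbol x\|_1\big)\le\|\boldsymbol y\|_p+\Lambda M^{1/p-1}\|\boldsymbol x\|_1.$$

Thus $\|\boldsymbol W\boldsymbol x\|_p\le2\|\boldsymbol y\|_p+\Lambda M^{1/p-1}\|\boldsymbol x\|_1$. Combining this with (23) and the bound on $\boldsymbol x_{\bar S}$,

$$c\eta^{2/p}\|\boldsymbol x\|_p\le2\|\boldsymbol B\boldsymbol x\|_p+2\|\boldsymbol E\|_{p\to p}\|\boldsymbol x\|_p+C\Lambda k_0^{1/p-1}\|\boldsymbol x\|_1.$$

By Lemma 4(b) and (12), the middle term is absorbed by the left side. This proves (7).

*Part (b).* Here $\gamma>f(p)\ge1$. We use the familiar split into compressible and spread vectors (see [RV09]). Fix a small $\varepsilon>0$ and normalize $\|\boldsymbol x\|_p=N^{1/p}$. If $\|\boldsymbol x\|_1\le N^{1-\varepsilon}$, then (7) gives $\|\boldsymbol B\boldsymbol x\|_p\ge N^{1/p-\varepsilon}$ for large $N$. Let $F$ be the set of the remaining normalized vectors.

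For $\boldsymbol x\in F$ we have $\|\boldsymbol x\|_2^2\le N$. Let $J=\{j:N^{-2\varepsilon}\le|x_j|\le N^{2\varepsilon}\}$. The coordinates outside $J$ contribute at most $2N^{1-2\varepsilon}$ to $\|\boldsymbol x\|_1$. So $\|\boldsymbol x_J\|_1\ge N^{1-\varepsilon}/2$, and the Cauchy–Schwarz inequality gives $|J|\ge N^{1-2\varepsilon}/4$.

Let $\varphi$ be the characteristic function of $\zeta$, and let $\zeta'$ be an independent copy of $\zeta$. For $1\le|v|\le N^{1/2}$, (10) and (11) give

$$1-|\varphi(v)|^2=\mathbb E[1-\cos v(\zeta-\zeta')]\ge c\,\mathbb P(1<|v\zeta|\le2)\,\mathbb P(|v\zeta'|\le1/2)\ge\frac{c|v|^{\alpha/2}}N.$$

Put $\kappa_1=2+4/\alpha$. For $N^{2\varepsilon}\le|v|\le N^{1/4}$, it follows that

$$\prod_{j\in J}|\varphi(vx_j)|\le\exp\big(-c\,(|v|N^{-\kappa_1\varepsilon})^{\alpha/2}\big).$$

Esseen's inequality [Ess66] states that $\sup_y\mathbb P(|X-y|\le t)\le Ct\int_{|v|\le1/t}|\mathbb Ee^{\mathrm ivX}|\,dv$ for every real random variable $X$. Hence

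$$\sup_{y\in\mathbb R}\mathbb P\big(|(\boldsymbol B\boldsymbol x)_i-y|\le t\big)\le CtN^{\kappa_1\varepsilon}\qquad(\boldsymbol x\in F,\ t\ge N^{-1/4}).\tag{24}$$

Fix $\gamma_1\in(1,\gamma)$ and $\vartheta>0$ with $(1-\vartheta)\gamma>\gamma_1$. Put $\kappa_2=(\kappa_1\gamma_1+1)/(\gamma_1-1)$ and $t=N^{-\kappa_2\varepsilon}$, with $\varepsilon$ small enough that $t\ge N^{-1/4}$. Take a net in $F$ of $\ell_p$ mesh $tN^{1/p}/(2\Lambda)$ and size at most $(5\Lambda/t)^N$.

By Lemma 4, w.h.p. $\|\boldsymbol W+\boldsymbol E\|_{p\to p}\le2\Lambda$. On this event, suppose that $\|\boldsymbol B\boldsymbol x\|_p\le tN^{1/p}$ for some $\boldsymbol x\in F$. Then $\boldsymbol B\boldsymbol x=(\boldsymbol W+\boldsymbol E)\boldsymbol x+s\boldsymbol 1$ with $|s|\le3\Lambda$. So there are a net point $\boldsymbol x'$ and a number $s'\in t\mathbb Z\cap[-3\Lambda,3\Lambda]$ with

$$\|(\boldsymbol W+\boldsymbol E)\boldsymbol x'+s'\boldsymbol 1\|_p\le3tM^{1/p}.$$

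At least $(1-\vartheta)M\ge\gamma_1N$ coordinates of this vector are then at most $3t/\vartheta$ in absolute value. For fixed $(\boldsymbol x',s')$, its coordinates are deterministic shifts of the independent variables $(\boldsymbol B\boldsymbol x')_i$. By (24) and a union bound, such a pair exists with probability at most

$$(7\Lambda/t)^{N+1}\,2^M\big(CtN^{\kappa_1\varepsilon}\big)^{\gamma_1N}=N^{-(\varepsilon+o(1))N}\to0.$$

Thus w.h.p. $\|\boldsymbol B\boldsymbol x\|_p\ge N^{-\kappa_2\varepsilon}\|\boldsymbol x\|_p$ for all $\boldsymbol x$. Since $\kappa_2$ does not depend on $\varepsilon$, part (b) follows. □

## 3 Proof of Theorem 1

Applied to a transpose, Proposition 3 produces a null vector with a large coordinate.

**Lemma 8.** *In the setting of Theorem 1, let $p\in(p_*,2)$ and $\varepsilon>0$. Then w.h.p. there is $\boldsymbol x\in\ker(\boldsymbol A)$ with $x_1=1$ and $\|\boldsymbol x\|_p\le n^\varepsilon$.*

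*Proof.* Write $\boldsymbol A=[\boldsymbol a\ \ \boldsymbol A']$, where $\boldsymbol a$ is the first column. The matrix $(a_n/a_m)\boldsymbol A'^T$ has size $(n-1)\times m$ and entries distributed as $\xi/a_m$. Its aspect ratio tends to $1/\delta$, and $a_n/a_m\to\delta^{-1/\alpha}$.

Since $p_*<p<2$, we have $q>2>p>\alpha$ and $f(q)=1/f(p)<1/\delta$. Proposition 3(b), with the roles of $p$ and $q$ exchanged, shows that w.h.p.

$$\|\boldsymbol z\|_q\le n^{\varepsilon/2}\|\boldsymbol A'^T\boldsymbol z\|_q\qquad\text{for all }\boldsymbol z\in\mathbb R^m.$$

The functional $\boldsymbol A'^T\boldsymbol z\mapsto-\langle\boldsymbol a,\boldsymbol z\rangle$ is then well defined on a subspace of $\ell_q^{n-1}$, with norm at most $n^{\varepsilon/2}\|\boldsymbol a\|_p$. By the Hahn–Banach theorem, it is represented by a vector $\boldsymbol y$ with $\|\boldsymbol y\|_p\le n^{\varepsilon/2}\|\boldsymbol a\|_p$. This vector satisfies $\boldsymbol A'\boldsymbol y=-\boldsymbol a$.

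Finally, $\|\boldsymbol a\|_p$ is tight. Indeed, (9) and (10) also hold for the unconditioned entries. The first shows that the entries exceeding 1 in absolute value are tight in number and size. The second, with $\beta<p$, shows that the other entries contribute $O(1)$ to $\|\boldsymbol a\|_p^p$ in expectation. Take $\boldsymbol x=(1,\boldsymbol y)$. □

*Proof of Theorem 1.* For the lower bound, the vector of Lemma 8 has $\|\boldsymbol x\|_r\ge1$ and $\|\boldsymbol x\|_1\le n^{1-1/p+\varepsilon}$. So w.h.p.

$$\Delta_r(\boldsymbol A)\ge\max\{1,\ n^{1/p-1/r-\varepsilon}\}.$$

Let $p\downarrow p_*$ and $\varepsilon\downarrow0$.

If $p_*=1$, the upper bound is the trivial one, $\Delta_r(\boldsymbol A)\le n^{1-1/r}$. Otherwise take $p\in(\max\{1,\alpha\},p_*)$, so that $f(p)<\delta$. Proposition 3(a), restricted to $\ker(\boldsymbol A)$, gives $\Delta_p(\boldsymbol A)\le e^{C(\log\log n)^2}$ w.h.p. The same bound holds for $\Delta_r(\boldsymbol A)$ when $r\le p$, which proves the last assertion of the theorem. For $r>p$, the inequality $\|\boldsymbol x\|_r\le\|\boldsymbol x\|_p$ gives

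$$\Delta_r(\boldsymbol A)\le n^{1/p-1/r}\Delta_p(\boldsymbol A).$$

Letting $p\uparrow p_*$ proves (2). □

*Proof of Corollary 2.* Let $\hat{\boldsymbol x}$ be a minimizer. Choose $\boldsymbol v\in\ker(\boldsymbol A)$ attaining $\Delta_2(\boldsymbol A)$, scaled so that $\|\boldsymbol v\|_1=\epsilon n/\lambda$. Both $\hat{\boldsymbol x}$ and $\hat{\boldsymbol x}+\boldsymbol v$ lie in the set. Hence $d_n\ge\|\boldsymbol v\|_2=(\epsilon/\lambda)\sqrt n\,\Delta_2(\boldsymbol A)$, and Theorem 1 gives the lower bound.

Every point of the set has cost at most $\mathcal C(\boldsymbol x_0,\boldsymbol A)+\epsilon n=O(n)$. So the difference $\boldsymbol v$ of any two points satisfies $\|\boldsymbol v\|_1=O(n)$ and $\|\boldsymbol A\boldsymbol v\|_2=O(\sqrt n)$. This gives the upper bound if $p_*=1$. Otherwise, for $p\in(\max\{1,\alpha\},p_*)$ we have $\|\boldsymbol A\boldsymbol v\|_p=O(n^{1/p})$. By (7), w.h.p. $\|\boldsymbol v\|_2\le\|\boldsymbol v\|_p\le n^{1/p+o(1)}$ for all such $\boldsymbol v$. Let $p\uparrow p_*$. □

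## 4 Discussion

A question about the Euclidean norm was answered here by working in $\ell_p$. The reason is that singular values do not detect the exponent. Proposition 3(b) at $p=2$, which for symmetric entries is contained in [Han24], gives the same bound $\sigma_{\min}(\boldsymbol A^T)\ge n^{-o(1)}$ for all $\alpha\in(0,2)$ and $\delta<1$. The exponent appears only when one asks for which $p$ the recursion (18) grows from small initial values. The identity $f(p)f(q)=1$ makes the growth conditions for $\boldsymbol A$ on $\ell_p$ and for $\boldsymbol A^T$ on $\ell_q$ complementary, so one proposition gives both bounds.

For $p=2$, recursion (18) is essentially the resolvent recursion for heavy-tailed matrices. Its closure within the stable laws goes back to [CB94] and underlies [BCC11, ABL22]. For $p\ne2$, Hölder's inequality (15) takes the place of the Schur complement formula, and two different stable indices, $\alpha/p$ and $\alpha/q$, alternate. The two moments (19) give the numerator and denominator of (4).

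Theorem 1 also limits every reconstruction method. Suppose that $\|\boldsymbol x_0\|_1\le1$ and that $\boldsymbol A\boldsymbol x_0$ is observed without noise. No method can distinguish a null vector from its negative, so its worst-case Euclidean error is at least $\Delta_2(\boldsymbol A)/\sqrt n$. Minimizing the $\ell_1$ norm achieves at most twice this. Under the assumptions of Theorem 1, the optimal error is therefore $n^{1/p_*-1+o(1)}$. For Cauchy measurements it is $n^{-\delta/(1+\delta)+o(1)}$, compared with order $n^{-1/2}$ for Gaussian ones.

We have not determined the subpolynomial factor in the distortion. Also, Corollary 2 concerns near-minimizers, and it leaves open whether the LASSO minimizer itself has norm $O(\sqrt n)$.
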